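\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\floatname{algorithm}{Procedure}

\DeclareMathOperator\cord{CORD}
\DeclareMathOperator*\argmin{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hcord}{\widehat{\cord}}
\newcommand{\hrho}{\widehat{\rho}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rot}{Rule}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Sharp Threshold for Correlation Blockmodel Clustering]{The Sharp Recovery Threshold for Correlation Blockmodel Clustering under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far apart the clusters of a correlation blockmodel must be for exact recovery from $n$ observations of $d$ assets.
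For models with at most $K_0$ clusters, $3\le K_0=d^{o(1)}$, and more than four moments, the minimax threshold for the correlation difference is $v\sqrt{8\log d/n}$, where $v$ is an explicit within-cluster noise level.
A two-pass procedure attains this threshold for arbitrary cluster sizes.
With any number of clusters and any $p>2$ moments, the same procedure attains the optimal order of separation.
In particular, the tail-dependent term in the recovery theorem of Tang, Xu and Zhou can be removed.
\end{abstract}

\maketitle

%---------------------------------------------------------------
\section{Introduction}

An investor who wants to diversify with a few stocks can group the market into clusters of interchangeable assets and hold one asset from each.
\citet{TXZ} base this strategy on the \emph{correlation blockmodel}, in which two assets share a cluster when their correlations with every other asset agree.
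The clusters have to be learned from a short history of heavy-tailed returns.
How different must they be for this to be possible?

Let $d$ be the number of assets, $n$ the number of periods, and $\Delta$ the smallest correlation difference between assets in different clusters.
The main theorem of \citet[Theorem 3]{TXZ} assumes that the whitened return vector is $\alpha$-sub-exponential with norm at most $L$.
It states that their PARTITION procedure recovers the clusters with probability at least $1-4/d$ once\footnote{Their theorem is stated with $\Delta>\varepsilon$, where $\varepsilon$ is the threshold of the procedure. Their Lemma 1 needs a margin, such as $\Delta>2\varepsilon$. We absorb this factor into the constant.}
\begin{equation}\label{eq:old}
\Delta\ \ge\ C_\alpha L^2\left(\sqrt{\frac{\log d}{n}}+\frac{(\log d)^{2/\alpha}}{n}\right).
\end{equation}
The second term can be large: for $d=500$ and $\alpha=1/2$, it exceeds the first until $n$ is about $3.6\times10^5$.
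Their paper ends by asking how to recover clusters whose separation is below this level.

The closest other work is \citet{BGLRV}, who introduced the model and the correlation difference.
For sub-Gaussian data they show that a separation $C\sqrt{\log d/n}$ suffices.
They also show, using three clusters, that at separation $c\sqrt{\log d/n}$ every method errs with worst-case probability at least $1/7$ (their Theorems 4.1 and 3.1).
The constants are unspecified.
Their PECOK algorithm is designed for a different measure of separation.
\citet{LDN} obtain optimal orders for matrix-valued data, and \citet{WXZ} treat clusters driven by several factors.
Exact constants are known for the stochastic blockmodel \citep{ABH} and for Gaussian mixtures with Euclidean separation \citep{CY,Nd}.
To our knowledge, none has been obtained for the correlation difference, even with Gaussian returns.

This paper makes three contributions.
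First, we find the sharp threshold when the number of clusters is $d^{o(1)}$, the regime in which clustering yields a small portfolio.
The threshold is
\begin{equation}\label{eq:new}
\Delta^\star=v\sqrt{\frac{8\log d}{n}},
\end{equation}
where $v$ measures the sampling noise of correlation differences within a cluster.
If $\Delta\ge(1+\eta)\Delta^\star$, a procedure that we call LEADER succeeds with probability tending to one.
It requires only $\log d=o(n)$ and bounded marginal moments of some order $p>4$.
The cluster sizes are arbitrary, and the correlation matrix may be singular.
At separation $(1-\eta)\Delta^\star$, the worst-case success probability of every method tends to zero.
Second, for any number of clusters and any $p>2$, the optimal order of separation is $(\log d/n)^{\min(1/2,\,1-2/p)}$, and LEADER attains it.
So, in the minimax sense, the answer to the question of \citet{TXZ} is that the second term of \eqref{eq:old} can always be dropped, and that with few clusters the first can be lowered to \eqref{eq:new} and no further.
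Third, we give a tuning rule that needs neither the tail parameters nor the number of clusters.
We also prove that PARTITION cannot reach \eqref{eq:new} with any threshold, and that the optimal constant is strictly larger when polynomially many clusters are allowed.

Several ingredients are borrowed.
Robust estimators with entrywise error of order $\sqrt{\log d/n}$ under four moments are known \citep{ABFL,Ke}.
Inserting one into PARTITION would already give the right order for $p\ge4$, so the main novelty here is the exact threshold.
A uniform entrywise bound does not reach it.
For nearly independent Gaussian returns the largest entrywise error is about $2\sqrt{\log d/n}$, and the usual argument needs $\Delta$ to be four times as large.
This costs eight times as many observations as \eqref{eq:new}.
We instead let a few assets, whose identity does not depend on the data, serve as the references for all decisions.
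Our first pass is the leader algorithm of \citet{Har}, and following a rough step by a refinement is standard in community detection \citep{ABH}.
We analyze winsorization by comparing it with a fixed truncation, in the spirit of \citet{LM} and \citet{OR}.
That trimming preserves Gaussian constants under higher moments was shown for scalar means by \citet{OOR}.

Section \ref{sc2} describes the model and the procedure and states the recovery guarantees.
Section \ref{sc3} gives the lower bounds, and Section \ref{sc4} concludes.
The proofs are in Appendix A.

%---------------------------------------------------------------
\section{Correlation blockmodel and clustering algorithm}\label{sc2}

We use the following notation.
\begin{itemize}[label={--},itemsep=3pt]
\item $[d]:=\{1,\ldots,d\}$, and $d\ge3$ throughout.
\item $\|Z\|_2:=(\E Z^2)^{1/2}$ for a random variable $Z$, and $|x|$ is the Euclidean norm of a vector $x$.
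\item $\overline\Phi$ is the upper tail function of the standard normal law.
\item $C$ is an absolute constant whose value may change from line to line.
\item $\omega:=\sqrt{8\log d/n}$.
\end{itemize}

\subsection{Model setup}
Let $X=(X_1,\ldots,X_d)^\top$ be the vector of returns, $X^*$ its coordinatewise standardization, and $\pmb\rho=(\rho_{il})$ its correlation matrix.
The correlation difference is
\[
\cord(i,j):=\max_{l\ne i,j}|\rho_{il}-\rho_{jl}|.
\]
Write $i\sim j$ if $\cord(i,j)=0$.
This is an equivalence relation.
Its classes form the unique coarsest partition $G^\star$ for which $\pmb\rho=\pmb Z\pmb\Pi\pmb Z^\top+\pmb\Gamma$, with $\pmb Z$ the membership matrix and $\pmb\Gamma$ diagonal (\citealp[Lemma 2.1]{BGLRV}; \citealp[Theorem 1]{TXZ}).
Let $K$ be the number of clusters and set
\[
\Delta:=\min_{i\nsim j}\cord(i,j),
\]
with $\Delta=\infty$ if $K=1$.
We observe independent copies $X^1,\ldots,X^n$ of $X$.
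The means and variances are unknown.

\begin{assumption}\label{as:mom}
For some $p>2$ and $M\ge1$, we have $\E|X_i^*|^p\le M^p$ for all $i\in[d]$.
\end{assumption}

When $p>4$, the first-order error of a sample correlation is the sample average of its influence function
\[
\varphi_{il}:=X_i^*X_l^*-\frac{\rho_{il}}2\left((X_i^*)^2+(X_l^*)^2\right),
\]
which has mean zero.
We define the \emph{noise levels}
\begin{equation}\label{eq:v}
v_{ij}:=\frac1{\sqrt2}\max_{l\ne i,j}\|\varphi_{il}-\varphi_{jl}\|_2,\qquad v:=\max_{i\sim j}v_{ij}.
\end{equation}
Since $\|\varphi_{il}\|_2\le2M^2$, we always have $v_{ij}\le3M^2$.

For example, suppose that $X$ is elliptical with kurtosis $\E(X_1^*)^4=3\kappa$, and that all within-cluster correlations are at least $\varrho$.
Lemma \ref{lem:ell} below gives
\begin{equation}\label{eq:ell}
v^2\le\kappa(1-\varrho).
\end{equation}
Here $\kappa=1$ for Gaussian returns, and $\kappa=(\nu-2)/(\nu-4)$ for multivariate Student returns with $\nu>4$ degrees of freedom.

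\subsection{The LEADER procedure}
Put $k:=\lceil2\log d\rceil$.
For each asset $i$, clip $X_i^1,\ldots,X_i^n$ to the interval between their $(k+1)$th smallest and $(k+1)$th largest values.
Call the resulting winsorized returns $Y_i^1,\ldots,Y_i^n$, and let $\widehat{\pmb\rho}$ be their Pearson correlation matrix.
If $n\le2k$ or some winsorized series is constant, let $\widehat{\pmb\rho}$ be the identity.
Define
\[
\hcord(i,j):=\max_{l\ne i,j}|\hrho_{il}-\hrho_{jl}|.
\]
Given thresholds $\varepsilon_{ij}$, we say that $i$ \emph{matches} $j$ if $\hcord(i,j)\le\varepsilon_{ij}$.

Procedure \ref{proc} scans the assets twice.
The first pass selects one leader for each cluster.
The second pass assigns the other assets.
An asset that matches several leaders is compared with them again, this time only through its correlations with the first two members of each cluster.

\begin{algorithm}[htb]
\caption{LEADER}\label{proc}
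\begin{algorithmic}
\Procedure{LEADER}{$\widehat{\pmb\rho}$, $(\varepsilon_{ij})$}
\State $R\longleftarrow\emptyset$
\For{$i=1,\ldots,d$}\Comment{First pass}
  \If{$i$ matches no element of $R$} $R\longleftarrow R\cup\{i\}$\EndIf
\EndFor
\State $W\longleftarrow R$, and $\widehat G_j\longleftarrow\{j\}$ for each $j\in R$
\For{$i\in[d]\setminus R$ in increasing order}\Comment{Second pass}
  \If{$i$ matches exactly one $j\in R$}
    \State $j^*\longleftarrow j$
  \Else
    \State $\displaystyle j^*\longleftarrow\argmin_{j\in R:\,|\widehat G_j|\ge2}\ \max_{l\in W\setminus\{j\}}|\hrho_{il}-\hrho_{jl}|$\Comment{Any leader if none is eligible}
  \EndIf
  \State $\widehat G_{j^*}\longleftarrow\widehat G_{j^*}\cup\{i\}$
  \If{$|\widehat G_{j^*}|=2$} $W\longleftarrow W\cup\{i\}$\EndIf
\EndFor
\State \Return $\widehat G=\{\widehat G_j:j\in R\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Computing $\widehat{\pmb\rho}$ takes $\mathcal O(nd^2)$ operations.
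The two passes examine $\mathcal O(|R|d)$ pairs, at cost $\mathcal O(d)$ each.
The total is $\mathcal O(nd^2+|R|d^2)$, compared with $\mathcal O(nd^2+d^3)$ for the algorithm of \citet{TXZ}.

For a failure probability $\delta$ and an integer $m\ge1$, define
\[
b_m:=M^2\sqrt{\frac{\log(2m/\delta)}n}+M^4\left(\frac{\log d}n\right)^{1-2/p}.
\]
Our main result is non-asymptotic and holds for every $K$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property.
Let Assumption \ref{as:mom} hold and let $1/d\le\delta<1$.
Then LEADER with $\varepsilon_{ij}\equiv\varepsilon$ returns $G^\star$ with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=3pt]
\item $2<p\le4$ and $C_0M^2(\log d/n)^{1-2/p}\le\varepsilon\le\Delta/2$;
\item $p>4$ and
\[
v\sqrt{\frac{8\log d}n}+C_0b_K\ \le\ \varepsilon\ <\ \Delta-C_0b_K.
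\]
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm:main} in Appendix A.1.
To compare it with \eqref{eq:old}, note that $X_i^*$ is the inner product of $\pmb\rho^{-1/2}X^*$ with the unit vector $\pmb\rho^{1/2}e_i$.
The assumption of \citet{TXZ} therefore gives $\Prob(|X_i^*|>t)\le2e^{-(t/L)^\alpha}$, and hence $\E(X_i^*)^4\le2\Gamma(1+4/\alpha)L^4$.
Part (i) with $p=4$ and $\delta=1/d$ now gives recovery under \eqref{eq:old} with its second term deleted.

In part (ii), fix $p$ and $M$ and take $\delta=1/\log d$.
If $d\to\infty$, $\log d=o(n)$ and $\log K=o(\log d)$, then $b_K=o(\omega)$.
So a separation $(v+o(1))\omega$ suffices.
The level $v\omega$ arises twice in the proof.
In the first pass it bounds about $d^2$ errors of variance at most $2v^2/n$.
In the second pass it is twice the bound on about $d$ errors of variance at most $v^2/n$.

\subsection{Tuning the threshold}
The noise levels can be estimated directly, so no tail index is needed.
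Let $\widehat Y_i^r$ be the winsorized returns, rescaled to have empirical mean zero and empirical second moment one.
Put
\[
\widehat\varphi_{il}^{\,r}:=\widehat Y_i^r\widehat Y_l^r-\frac{\hrho_{il}}2\left((\widehat Y_i^r)^2+(\widehat Y_l^r)^2\right),\qquad
\widehat v_{ij}^{\,2}:=\max_{l\ne i,j}\frac1{2n}\sum_{r=1}^n\left(\widehat\varphi_{il}^{\,r}-\widehat\varphi_{jl}^{\,r}\right)^2,
\]
with $\widehat v_{ij}:=0$ if these quantities are undefined.

\begin{rot}\label{rule}
Fix a small $\eta>0$ and use the thresholds $\varepsilon_{ij}:=(\widehat v_{ij}+\eta)\,\omega$.
\end{rot}

Each threshold that the procedure consults costs $\mathcal O(nd)$ further operations.

\begin{theorem}\label{thm:tune}
Fix $p>4$, $M$ and $\eta>0$.
Consider a sequence of models satisfying Assumption \ref{as:mom}, with $d\to\infty$ and $\log d=o(n)$.
Set $\chi=1$ if $\log K=o(\log d)$, and $\chi=2$ otherwise.
Then LEADER with Rule \ref{rule} returns $G^\star$ with probability tending to one under either of the following conditions:
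\begin{enumerate}[label=\textup{(\roman*)},itemsep=3pt]
\item $\cord(i,j)\ge(\chi\max(v,v_{ij})+2\eta)\,\omega$ for all $i\nsim j$;
\item $X$ is elliptical with kurtosis $3\kappa$, at most one cluster is a singleton, all within-cluster correlations are at least $\varrho$, and $\Delta\ge(\chi\sqrt{\kappa(1-\varrho)}+3\eta)\,\omega$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.2.

%---------------------------------------------------------------
\section{Optimality analysis}\label{sc3}

\subsection{The information limit}
For $\kappa\ge1$ and $0\le\varrho<1$, let $\mathcal P_{\kappa,\varrho}(K_0,\Delta_0)$ be the set of laws of $X=\sqrt\kappa\,BN$ with the following properties:
\begin{itemize}[itemsep=3pt]
\item $B$ is a Bernoulli variable with mean $1/\kappa$, independent of $N$;
\item $N$ is a centered non-degenerate Gaussian vector with unit variances;
\item there are at most $K_0$ clusters and none is a singleton, all within-cluster correlations are at least $\varrho$, and $\Delta\ge\Delta_0$.
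\end{itemize}
These laws are elliptical with kurtosis $3\kappa$, and Gaussian when $\kappa=1$.
They satisfy Assumption \ref{as:mom} for every $p$, with $M=\sqrt{\kappa p}$.
They also satisfy the assumption of \citet{TXZ}, with $\alpha=2$ and $L=2\sqrt\kappa$.

\begin{theorem}\label{thm:lower}
Fix $\kappa\ge1$, $\varrho\in[0,1)$, $\gamma\in[0,1]$ and $0<c<(1+\sqrt{1+\gamma})/2$.
Let $d\to\infty$, $\log d=o(n)$, $K_0\ge3$ and $\log K_0/\log d\to\gamma$.
Then, with $\Delta_0=c\sqrt{\kappa(1-\varrho)}\,\omega$,
\[
\sup_{\widehat G}\ \inf_{P\in\mathcal P_{\kappa,\varrho}(K_0,\Delta_0)}P(\widehat G=G^\star)\longrightarrow0,
\]
where the supremum is over all estimators.
\end{theorem}

The proof is in Appendix A.3.
The case $\gamma=0$ and Theorem \ref{thm:main} together identify the threshold.

\begin{corollary}\label{cor}
Fix $p>4$, $v_0>0$, $M\ge\sqrt p\max(1,v_0)$ and $c>0$.
Let $d\to\infty$, $\log d=o(n)$ and $3\le K_0=d^{o(1)}$.
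Let $\mathcal Q_c$ be the set of all laws satisfying Assumption \ref{as:mom} with $K\le K_0$, $v\le v_0$ and $\Delta\ge c\,v_0\sqrt{8\log d/n}$.
Then
\[
\sup_{\widehat G}\ \inf_{P\in\mathcal Q_c}P(\widehat G=G^\star)\longrightarrow
\begin{cases}1&\text{if }c>1,\\0&\text{if }c<1.\end{cases}
\]
\end{corollary}

For $c>1$, apply Theorem \ref{thm:main}(ii) with $\varepsilon=(1+c)v_0\omega/2$ and $\delta=1/\log d$.
For $c<1$, apply Theorem \ref{thm:lower} with $\kappa=\max(1,v_0^2)$ and $1-\varrho=v_0^2/\kappa$; the class in that theorem lies in $\mathcal Q_c$ by \eqref{eq:ell}.

For elliptical returns with $\kappa\ge1$ and few clusters, the critical sample size is thus
\[
n^\star=\frac{8\kappa(1-\varrho)\log d}{\Delta^2}.
\]
The tails matter only through the kurtosis.
High within-cluster correlation, which \citet{TXZ} adopt as a design criterion, reduces the sample size by the factor $1-\varrho$.

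Theorem \ref{thm:lower} also shows that Corollary \ref{cor} fails when $K_0=\lfloor d^\gamma\rfloor$ with $\gamma>0$.
In that case, Theorems \ref{thm:tune} and \ref{thm:lower} place the critical value of $c$ for $\mathcal P_{\kappa,\varrho}$ between $(1+\sqrt{1+\gamma})/2$ and $2$.

\subsection{Fewer than four moments}
The slower rate in Theorem \ref{thm:main}(i) is also unavoidable.

\begin{theorem}\label{thm:heavy}
Let $2<p\le4$ and $n\ge\log d$.
Every estimator errs with probability at least $1/2-d^{-1/4}$ under some law that satisfies Assumption \ref{as:mom} with $M=2^{1/p}$ and has $K\le2$ and $\Delta\ge\frac14(\log d/n)^{1-2/p}$.
\end{theorem}

The proof is in Appendix A.4.

\subsection{Comparison with PARTITION}
PARTITION repeatedly selects the remaining pair of assets with the smallest sample correlation difference, computed without winsorization.
If this difference is at most $\varepsilon$, it removes as one cluster all remaining assets within $\varepsilon$ of either member of the pair.
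Otherwise it removes a singleton.
The next result, proved in Appendix A.5, shows that no analysis or tuning of this procedure can give Corollary \ref{cor}.

\begin{theorem}\label{thm:part}
Let $1<c<(1+\sqrt2)/2$.
For every large $d$ there are $n\ge d$ and a Gaussian law in $\mathcal P_{1,0}(3,c\,\omega)$ under which, with probability at least $1/5$, PARTITION fails to return $G^\star$ for every $\varepsilon>0$.
\end{theorem}

On the same laws, LEADER with $\varepsilon=(1+c)\omega/2$ succeeds with probability tending to one.

%---------------------------------------------------------------
\section{Conclusion}\label{sc4}

With $d^{o(1)}$ clusters and more than four moments, exact recovery in the correlation blockmodel has a sharp minimax threshold at $v\sqrt{8\log d/n}$.
Two passes over a winsorized correlation matrix attain it.
The same method has the optimal order for every number of clusters and every $p>2$.

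We have not determined the exact constant for polynomially many clusters, nor for $p\le4$.
Our results also assume independent periods, and we have not tested the procedure on market data.

%---------------------------------------------------------------
\section*{Appendix A. Proofs of theoretical results}

The quantities $\hrho_{il}$ and $\widehat v_{ij}$ are unchanged by increasing affine transformations of the individual assets.
We therefore assume $X=X^*$ in A.1 and A.2.
We regard $\varphi_{il}$ as a quadratic polynomial, and write $\Prob_ng(Y):=n^{-1}\sum_rg(Y^r)$.

\subsection*{A.1. Proof of Theorem \ref{thm:main}}
Call the smallest index in a true cluster its \emph{leader}, and the second smallest, if there is one, its \emph{deputy}.
Let $i^\circ$ be the leader of the cluster of $i$.
Let $R^\star$ be the set of leaders and $W^\star$ the set of leaders and deputies.
These sets are not random, and $|W^\star|\le2K$.
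Define, with maxima over $i\ne l$,
\[
\tau:=\max_{i,l\in W^\star}|\hrho_{il}-\rho_{il}|,\qquad
\tau':=\max_{i\in[d],\,l\in W^\star}|\hrho_{il}-\rho_{il}|.
\]
We begin with a deterministic condition for recovery.

\begin{lemma}\label{lem:det}
LEADER returns $G^\star$ if
\begin{enumerate}[label=\textup{(\alph*)},itemsep=3pt]
\item every $i\notin R^\star$ matches $i^\circ$;
\item $\varepsilon_{ij}<\cord(i,j)-2\tau$ for all $i,j\in W^\star$ with $i\nsim j$;
\item $2(\tau+\tau')<\Delta$.
\end{enumerate}
It also returns $G^\star$ if \textup{(a)} holds and no asset matches an asset of another cluster.
\end{lemma}

\begin{proof}
Let $i\nsim j$.
For $l\notin\{i,j\}$, the number $\rho_{il}-\rho_{jl}$ depends on $l$ only through its cluster.
So the maximum defining $\cord(i,j)$ is attained in any subset of $[d]\setminus\{i,j\}$ that meets every cluster not contained in $\{i,j\}$.
The set $W^\star\setminus\{i,j\}$ has this property, because at most one index is removed from each cluster.
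For $i,j\in W^\star$, it follows that $\hcord(i,j)\ge\cord(i,j)-2\tau$.
By (b),
\begin{equation}\label{eq:nomatch}
\text{two elements of $W^\star$ in different clusters never match.}
\end{equation}

Consider the first pass, and suppose that $R=R^\star\cap[i-1]$ when $i$ is examined.
If $i$ is a leader, it is added, by \eqref{eq:nomatch}.
If not, then $i^\circ\in R$ and $i$ is not added, by (a).
By induction, the pass ends with $R=R^\star$.

Consider the second pass, and suppose that all assets examined before $i$ were placed correctly.
Then $W$ consists of the leaders and the deputies examined so far.
In particular $W\subset W^\star$ and $i\notin W$.
There are two cases.
\begin{enumerate}[itemsep=3pt]
\item If $i$ matches exactly one leader, that leader is $i^\circ$ by (a).
By (a) and \eqref{eq:nomatch}, every deputy falls into this case.
\item Otherwise $i$ is not a deputy.
The deputy of its cluster has then been placed, so $i^\circ$ is eligible in the minimization, and its score is at most $\tau+\tau'$.
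Let $j$ be another eligible leader.
The set $W\setminus\{j\}$ contains the deputy of $j$ and all other leaders, so it meets every cluster.
The score of $j$ is therefore at least $\Delta-\tau-\tau'$.
By (c), the procedure chooses $i^\circ$.
\end{enumerate}
This completes the induction.
Under the alternative hypothesis, \eqref{eq:nomatch} holds by assumption and only case (1) occurs.
\end{proof}

The next lemma supplies the required error bounds.
Put
\[
\zeta:=M^2(\log d/n)^{\min(1/2,\,1-2/p)}.
\]

\begin{lemma}\label{lem:err}
There are absolute constants $c_0,C_1>0$ such that the following holds.
Let Assumption \ref{as:mom} hold, $\zeta\le c_0$ and $1/d\le\delta<1$.
With probability at least $1-\delta$, we have $\max_{i\ne l}|\hrho_{il}-\rho_{il}|\le C_1\zeta$ and, if $p>4$, also
\begin{align}
\hcord(i,i^\circ)&\le v_{ii^\circ}\,\omega+C_1b_1&&\text{for all }i\notin R^\star,\label{eq:e1}\\
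\hcord(i,j)&\ge\cord(i,j)-v_{ij}\,\omega-C_1b_1&&\text{for all }i\nsim j,\label{eq:e2}\\
\tau&\le C_1b_K,\qquad\tau'\le\tfrac12v\omega+C_1b_K.\label{eq:e3}
\end{align}
\end{lemma}

Its proof rests on two facts.
The first is a deviation bound for winsorized moments, with the Gaussian constant in the leading term.

\begin{lemma}\label{lem:wins}
Let Assumption \ref{as:mom} hold and $n>2k$.
There is an event $\Omega_0$ with $\Prob(\Omega_0^c)\le d^{-5}$ and the following property.
Let $g$ be a homogeneous polynomial of degree $q$, $1\le q\le\min(4,p)$, whose coefficients have absolute values summing to at most $4$.
Set $\sigma_g:=\|g(X)\|_2$ if $p>2q$, and $\sigma_g:=0$ otherwise.
Then for $0<x\le10\log d$,
\[
\Prob\left(\Omega_0\cap\left\{|\Prob_ng(Y)-\E g(X)|>\sigma_g\sqrt{\frac{2x}n}+CM^q\Big(\frac{\log d}n\Big)^{1-q/p}\right\}\right)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Put $s:=k/n$ and $t:=M(e^4/s)^{1/p}$.
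Since $2\log d\le k\le3\log d$, we have
\begin{equation}\label{eq:st}
x/n\le5s,\qquad st^q\le3e^4M^q(\log d/n)^{1-q/p}.
\end{equation}
Let $\Omega_0$ be the event that, for each $i$, at most $k$ periods have $|X_i^r|>t$.
Markov's inequality gives $\Prob(|X_i|>t)\le e^{-4}s$, so
\[
\Prob(\Omega_0^c)\le d\binom nk(e^{-4}s)^k\le de^{-3k}\le d^{-5}.
\]

Let $T_i$ be $X_i$ clipped to $[-t,t]$.
On $\Omega_0$, the two order statistics used to winsorize asset $i$ lie in $[-t,t]$.
Hence $|Y_i^r|\le t$ for all $r$, and $Y_i^r=X_i^r=T_i^r$ for all but at most $2k$ periods.
Each monomial involves at most four assets, so on $\Omega_0$,
\begin{equation}\label{eq:YT}
|\Prob_ng(Y)-\Prob_ng(T)|\le4\cdot8s\cdot2t^q.
\end{equation}

Let $f$ be a monomial of degree $q$, and let $Z$ be the largest $|X_i|$ among its variables.
Then $\E Z^p\le4M^p\le st^p$ and $|f(X)-f(T)|\le Z^q1_{\{Z>t\}}$.
For $u\le p$ we have $\E(Z^u1_{\{Z>t\}})\le t^{u-p}\,\E Z^p\le st^u$.
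Taking $u=q$ gives
\begin{equation}\label{eq:bias}
|\E g(T)-\E g(X)|\le4st^q.
\end{equation}
If $p>2q$, taking $u=2q$ gives $\|f(T)-f(X)\|_2\le\sqrt s\,t^q$.
If $p\le2q$, then $\E f(T)^2\le\E\min(Z,t)^{2q}\le t^{2q-p}\,\E Z^p\le st^{2q}$.
In both cases $\|g(T)\|_2\le\sigma_g+4\sqrt s\,t^q$.

The variables $g(T^r)$ are i.i.d.\ and bounded by $4t^q$ in absolute value.
By Bernstein's inequality, with probability at least $1-2e^{-x}$,
\[
|\Prob_ng(T)-\E g(T)|\le(\sigma_g+4\sqrt s\,t^q)\sqrt{2x/n}+8t^qx/n.
\]
Adding \eqref{eq:YT} and \eqref{eq:bias} and using \eqref{eq:st} proves the lemma.
\end{proof}

The second fact is the Hilbert space form of the theorem of \citet{Jung}.
It saves a factor $\sqrt2$ in the bound on $\tau'$.
We include the standard proof.

\begin{lemma}\label{lem:jung}
If $u_1,\ldots,u_m$ lie in a Hilbert space and have pairwise distances at most $\sqrt2\,v$, then some convex combination $\bar u$ of them satisfies $\|u_i-\bar u\|\le v$ for all $i$.
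\end{lemma}

\begin{proof}
For a probability vector $w$, let
\[
Q(w):=\sum_iw_i\|u_i\|^2-\Big\|\sum_iw_iu_i\Big\|^2=\frac12\sum_{i,j}w_iw_j\|u_i-u_j\|^2\le v^2.
\]
Take a maximizer $w$ and put $\bar u:=\sum_iw_iu_i$.
The derivative of $Q$ at $w$ towards the $i$th vertex of the simplex equals $\|u_i-\bar u\|^2-Q(w)$, and it cannot be positive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:err}]
For small $c_0$ we have $\log d/n\le c_0$ and $n>2k$.
Let $\mathcal F_0$ be the set of monomials of degree one or two.
It has at most $N_0:=d^2$ elements.

If $p>4$ we use three more families.
For each cluster $G$ and each $l\in W^\star$ with $G\ne\{l\}$, the set $\{\varphi_{il}:i\in G\setminus\{l\}\}$ has $L^2$-diameter at most $\sqrt2\,v$, by \eqref{eq:v}.
Let $\bar\varphi_{Gl}$ be the convex combination given by Lemma \ref{lem:jung}.
\begin{itemize}[itemsep=3pt]
\item $\mathcal F_1$ consists of the differences $\varphi_{il}-\varphi_{jl}$ for two kinds of triples: all triples with $i\notin R^\star$, $j=i^\circ$ and $l\ne i,j$; and, for each $i\nsim j$, one triple in which $l$ attains $\cord(i,j)$.
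There are at most $N_1:=2d^2$ of them, and their $L^2$-norms are at most $\sqrt2\,v_{ij}$.
\item $\mathcal F_2$ consists of the $\varphi_{il}$ with distinct $i,l\in W^\star$, and all the $\bar\varphi_{Gl}$.
There are at most $N_2:=6K^2$ of them, of norm at most $2M^2$.
\item $\mathcal F_3$ consists of the $\varphi_{il}-\bar\varphi_{Gl}$ with $l\in W^\star$ and $i\in G\setminus\{l\}$.
There are at most $N_3:=2Kd$ of them, of norm at most $v$.
\end{itemize}
These are non-random homogeneous quadratic polynomials with mean zero at $X$, and their coefficients satisfy the condition of Lemma \ref{lem:wins}.
Apply that lemma to each element of $\mathcal F_a$ with $x=\log(10N_a/\delta)$, which is at most $\log(60d^3)\le10\log d$.
All the resulting bounds hold together with probability at least $1-4\delta/5-d^{-5}\ge1-\delta$.
We work on this event.

Let $m_i:=\Prob_nY_i$ and $S_{il}:=\Prob_n(Y_iY_l)$.
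The bounds for $\mathcal F_0$ give $|m_i|\le C\zeta$ and $|S_{il}-\rho_{il}|\le C\zeta$ for all $i,l$.
We choose $c_0$ so that $C\zeta\le1/4$.
Now
\[
\hrho_{il}=\frac{S_{il}-m_im_l}{\sqrt{(S_{ii}-m_i^2)(S_{ll}-m_l^2)}}.
\]
As a function of $(S_{il},S_{ii},S_{ll},m_i,m_l)$, this has gradient $(1,-\rho_{il}/2,-\rho_{il}/2,0,0)$ at $(\rho_{il},1,1,0,0)$.
Its second derivatives are bounded by an absolute constant when each coordinate is within $1/4$ of that point.
Hence $|\hrho_{il}-\rho_{il}|\le C\zeta$ and
\begin{equation}\label{eq:lin}
|\hrho_{il}-\rho_{il}-\Prob_n\varphi_{il}(Y)|\le C\zeta^2.
\end{equation}

Now let $p>4$, so that $\zeta^2=M^4\log d/n\le b_1$.
For each triple in $\mathcal F_1$, \eqref{eq:lin} gives
\[
|(\hrho_{il}-\hrho_{jl})-(\rho_{il}-\rho_{jl})|\le2v_{ij}\sqrt{\frac{2\log d+\log(20/\delta)}n}+Cb_1\le v_{ij}\,\omega+Cb_1,
\]
where we used $v_{ij}\le3M^2$.
This proves \eqref{eq:e1} and \eqref{eq:e2}.
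Every $g\in\mathcal F_2$ satisfies $|\Prob_ng(Y)|\le Cb_K$, which with \eqref{eq:lin} bounds $\tau$.
Finally, let $l\in W^\star$ and $i\in G\setminus\{l\}$.
Write $\varphi_{il}=(\varphi_{il}-\bar\varphi_{Gl})+\bar\varphi_{Gl}$.
The bounds for $\mathcal F_3$ and $\mathcal F_2$ give
\[
|\hrho_{il}-\rho_{il}|\le v\sqrt{\frac{2\log d+2\log(20K/\delta)}n}+Cb_K\le\frac{v\omega}2+Cb_K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\varepsilon\ge2$, the hypotheses force $\Delta>2$, so $K=1$.
Every asset then matches asset $1$, and the output is correct.
If $\varepsilon<2$ and $C_0$ is large enough, the lower bound on $\varepsilon$ implies $\zeta\le c_0$ in both cases.
We also take $C_0\ge4C_1$, and check the conditions of Lemma \ref{lem:det} on the event of Lemma \ref{lem:err}.

In case (i), all entrywise errors are at most $\varepsilon/4$.
Since $\Delta\ge2\varepsilon$, conditions (a)--(c) follow.

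In case (ii), condition (a) follows from \eqref{eq:e1}, since $v_{ii^\circ}\le v$ and $b_1\le b_K$.
By \eqref{eq:e3},
\[
\varepsilon<\Delta-C_0b_K\le\Delta-2\tau\qquad\text{and}\qquad2(\tau+\tau')\le v\omega+4C_1b_K\le\varepsilon<\Delta.
\]
These give (b) and (c).
\end{proof}

\subsection*{A.2. Proof of Theorem \ref{thm:tune}}
We first bound the noise levels of an elliptical law.
The case $i\sim j$ of the next lemma gives \eqref{eq:ell}.

\begin{lemma}\label{lem:ell}
If $X$ is elliptical with kurtosis $3\kappa$, then for all $i\ne j$,
\[
v_{ij}\le\sqrt{\kappa(1-\rho_{ij})}+4\sqrt{\kappa\cord(i,j)}.
\]
\end{lemma}

\begin{proof}
Fix $l\ne i,j$.
Write $a=\rho_{il}$, $a'=\rho_{jl}$ and $D=\cord(i,j)\le2$.
With $U:=X_i-X_j$ and $V:=X_l-\frac a2(X_i+X_j)$,
\[
\varphi_{il}-\varphi_{jl}=UV+\frac{a'-a}2(X_j^2+X_l^2).
\]
The last term has norm at most $D\sqrt{3\kappa}$.
Moreover $\E U^2=2(1-\rho_{ij})$, $\E(UV)=a-a'$, and
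\[
\E V^2=1-a(a+a')+\tfrac12a^2(1+\rho_{ij})\le1-aa'\le1+D.
\]
Linear forms in a centered elliptical vector satisfy $\E(U^2V^2)=\kappa\left(\E U^2\,\E V^2+2(\E UV)^2\right)$.
So $\frac12\E(UV)^2\le\kappa(1-\rho_{ij}+4D)$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tune}]
Apply Lemma \ref{lem:wins} with $x=10\log d$ to all non-constant monomials of degree at most four.
There are at most $(d+1)^4$ of them.
Since $p>4$, the largest difference between a winsorized moment of degree at most four and its population value tends to zero in probability.
The average $n^{-1}\sum_r(\widehat\varphi_{il}^{\,r}-\widehat\varphi_{jl}^{\,r})^2$ is a fixed function of these moments for the three assets $i,j,l$.
The function is continuous wherever the three variances are positive, and at the population moments it equals $\|\varphi_{il}-\varphi_{jl}\|_2^2$.
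The population moments are bounded by $M^4$, and the population variances equal one.
Uniform continuity therefore gives $\max_{i\ne j}|\widehat v_{ij}-v_{ij}|\to0$ in probability.
Thus, with probability tending to one,
\[
(v_{ij}+\eta/2)\,\omega\le\varepsilon_{ij}\le(v_{ij}+3\eta/2)\,\omega\qquad\text{for all }i\ne j.
\]

Assume (i), and apply Lemma \ref{lem:err} with $\delta=1/\log d$.
Then $b_1=o(\omega)$, so \eqref{eq:e1} gives condition (a) of Lemma \ref{lem:det} for large $d$.
If $\chi=1$, then $b_K=o(\omega)$ as well, and \eqref{eq:e3} gives (b) and (c).
If $\chi=2$, then \eqref{eq:e2} gives $\hcord(i,j)\ge(v_{ij}+2\eta-o(1))\,\omega>\varepsilon_{ij}$ for all $i\nsim j$, and the last sentence of Lemma \ref{lem:det} applies.

It remains to show that (ii) implies (i) for large $d$.
Let $i\nsim j$ and $D=\cord(i,j)$.
One of the two assets, say $i$, shares its cluster with some $i'\ne i$.
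Then $\rho_{ij}=\rho_{i'j}\ge\rho_{i'i}-D\ge\varrho-D$.
By Lemma \ref{lem:ell},
\[
\max(v,v_{ij})\le\sqrt{\kappa(1-\varrho)}+5\sqrt{\kappa D}.
\]
If $10\sqrt{\kappa D}\le\eta$, the inequality in (i) follows from the bound on $\Delta$.
Otherwise $D\ge\eta^2/(100M^4)$, and the inequality holds for large $d$, because the noise levels are at most $3M^2$ and $\omega\to0$.
\end{proof}

\subsection*{A.3. Proof of Theorem \ref{thm:lower}}
We reveal the latent factors to the estimator, which reduces the problem to independent tests.
Such reductions are familiar from community detection \citep{ABH}, and the final Gaussian calculation is the one behind the support recovery threshold in \citet{BNST}.

\smallskip\noindent\emph{The models.}
Choose $c<c_1<c_2<(1+\sqrt{1+\gamma})/2$ and put
\[
\theta:=c_1\sqrt{\kappa(1-\varrho)}\,\omega,\qquad u:=\varrho+\theta,\qquad J:=\min\left(\lfloor(K_0-1)/2\rfloor,\lfloor d/8\rfloor\right).
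\]
Then $\theta\to0$, $J\ge1$ for large $d$, and $\log J/\log d\to\gamma$.
Let $F,Z_1,\ldots,Z_J,\xi_1,\ldots,\xi_d$ be independent standard normal variables, and set
\[
H_0:=\sqrt u\,F,\qquad H_a:=\sqrt{u-\theta^2}\,F+\theta Z_a\quad(a\in[J]).
\]
For each $a\in[J]$ there are two \emph{witness} assets, of the form $N_i=\sqrt{1-\theta}\,Z_a+\sqrt\theta\,\xi_i$.
Each of the other $d-2J$ assets is \emph{ordinary}.
It has a label $z(i)\in\{0,\ldots,J\}$, and $N_i=H_{z(i)}+\sqrt{1-u}\,\xi_i$.
Finally $X=\sqrt\kappa\,BN$.

The vector $N$ is non-degenerate and has unit variances.
Two witnesses of the same pair have correlation difference zero, as do two ordinary assets with the same label.
A witness has correlation $1-\theta$ with its partner, and correlation in $[0,\theta]$ with every other asset.
So its correlation difference from any asset outside its pair is at least $1-2\theta$.
An ordinary asset $i$ has correlation $\theta\sqrt{1-\theta}\,1_{\{z(i)=a\}}$ with the witnesses of pair $a$.
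So ordinary assets with different labels have correlation difference at least $\theta\sqrt{1-\theta}$.
If each label is used at least twice, there are $2J+1\le K_0$ clusters, and for large $d$ the law belongs to $\mathcal P_{\kappa,\varrho}(K_0,\Delta_0)$.

\smallskip\noindent\emph{Reduction to independent tests.}
Fix two ordinary assets with each label, and call the remaining $d-4J-2\ge d/2-2$ ordinary assets \emph{free}.
Give the free assets independent labels, equal to $0$ with probability $1/2$ and to each $a\in[J]$ with probability $1/(2J)$.
Because of the fixed assets, $G^\star$ determines all labels.
It is therefore enough to bound the probability of guessing all free labels under this prior.

Reveal and condition on all $B^r$, $F^r$ and $Z_a^r$, together with the returns of the assets that are not free.
The free assets, with their labels, are then independent.
The returns of a free asset $i$ vanish when $B^r=0$.
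Its other returns, divided by $\sqrt{\kappa(1-u)}$, form a Gaussian vector with identity covariance and mean $\mu_{z(i)}$, where
\[
\mu_a:=(1-u)^{-1/2}(H_a^r)_{r:\,B^r=1}.
\]
The posterior is a product measure, so an optimal rule picks a most probable label for each asset separately.

\smallskip\noindent\emph{The error of one test.}
The variable $H_a-H_0$ is centered normal, with variance at most $\theta^2+\theta^4/u\le\theta^2+\theta^3$.
Hence $\lambda_a:=|\mu_a-\mu_0|$ satisfies
\[
\lambda_a^2\le\frac{\theta^2+\theta^3}{1-u}\sum_{r=1}^nB^r(g_a^r)^2,
\]
where $g_a^1,\ldots,g_a^n$ are independent standard normal variables, independent of the $B^r$.
By Chernoff's bound, the sum exceeds $(1+\beta)n/\kappa$ with probability exponentially small in $n$, for each fixed $\beta>0$.
Since $\log J=o(n)$, with probability tending to one we have
\[
0<\lambda_a\le\lambda:=c_2\sqrt{8\log d}\qquad\text{for all }a\in[J].
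\]

Work on this event, and suppose that the true label is $a\in[J]$.
The log-likelihood ratio of label $0$ to label $a$ is normal, with mean $-\lambda_a^2/2$ and variance $\lambda_a^2$.
When it exceeds $-\log J$, label $0$ has larger posterior probability than $a$, and the rule errs.
Each free asset is thus mislabeled with probability at least
\[
\frac12\min_{a\in[J]}\overline\Phi\left(\frac{\lambda_a}2-\frac{\log J}{\lambda_a}\right)
\ge\frac12\overline\Phi\left(\frac\lambda2-\frac{\log J}\lambda\right)
=\frac12\overline\Phi\left(\Big(c_2-\frac\gamma{4c_2}+o(1)\Big)\sqrt{2\log d}\right).
\]
The choice of $c_2$ gives $c_2-\gamma/(4c_2)<1$.
So this probability is at least $d^{-1+\beta'}$ for some $\beta'>0$ and all large $d$.
All free labels are therefore correct with probability at most $(1-d^{-1+\beta'})^{d/2-2}+o(1)$, which tends to zero.
\qed

\subsection*{A.4. Proof of Theorem \ref{thm:heavy}}
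We adapt the rare-jump example for mean estimation in \citet{DLLO}.
Put $q:=\log d/(2n)\le1/2$ and $h:=q^{-1/p}>1$.
Split the assets into $m=\lfloor d/2\rfloor$ independent pairs; a leftover asset is an independent random sign.
Under $P$, each pair has the law of $(Vs,Vs')$.
Here $s,s'$ are uniform signs, $V$ equals $h$ with probability $q$ and $1$ otherwise, and the three are independent.
The law $Q_j$ differs from $P$ only in pair $j$, where $s'=s$ whenever $V=h$.

Under all these laws, a paired asset has mean zero, variance $1-q+qh^2\in[1,2]$, and $p$th absolute moment at most $2$.
So Assumption \ref{as:mom} holds with $M=2^{1/p}$.
Under $P$, the correlation matrix is the identity and $K=1$.
Under $Q_j$, the clusters are pair $j$ and its complement, and
\[
\Delta=\frac{qh^2}{1-q+qh^2}\ge\frac12q^{1-2/p}\ge\frac14\left(\frac{\log d}n\right)^{1-2/p}.
\]

The likelihood ratios $dQ_j^{\otimes n}/dP^{\otimes n}$ are independent under $P^{\otimes n}$.
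Each has mean one and second moment $(1+q)^n\le\sqrt d$.
By the Cauchy--Schwarz inequality, the total variation distance between $P^{\otimes n}$ and $m^{-1}\sum_jQ_j^{\otimes n}$ is at most $\frac12(\sqrt d/m)^{1/2}\le d^{-1/4}$.
Every test of $K=1$ against $K=2$ therefore errs with probability at least $(1-d^{-1/4})/2$ under one of these laws.
\qed

\subsection*{A.5. Proof of Theorem \ref{thm:part}}
Choose $c<c_1<(1+\sqrt2)/2$.
Use the models of A.3 with $\kappa=1$, $\varrho=0$, $J=1$ and $\theta=c_1\omega$.
Put $h:=\sqrt{2\log d}$, so that $\sqrt n\,\theta=2c_1h$.
All indices below refer to the $d-2$ ordinary assets.

Fix $d$ and the labels, and let $n\to\infty$.
The correlations between ordinary assets are all $\theta+\mathcal O(\theta^2)$, and $\sqrt n\,\theta^2\to0$.
Both witnesses converge to $Z_1$ in $L^2$.
By the central limit theorem, the sample correlation differences between ordinary assets, multiplied by $\sqrt n$, converge jointly in law to
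\[
D(i,j):=\max\left(D_0(i,j),|y_i-y_j|\right),
\]
where
\[
D_0(i,j):=\max_{l\ne i,j}|g_{il}-g_{jl}|,\qquad y_i:=2c_1h\,z(i)+g_i.
\]
Here the $g_i$ and the $g_{il}=g_{li}$, $i<l$, are independent standard normal variables.
The limit is the same whether returns are standardized by population or by sample moments.

Now take the labels independent and uniform on $\{0,1\}$, and let $d\to\infty$.
The values of $D_0$ at different pairs are almost surely distinct.
Let $\{i,j\}$ minimize $D_0$, and let $m\notin\{i,j\}$ maximize $\psi(m):=\min(D_0(i,m),D_0(j,m))$.
These indices are independent of the labels and of $(g_l)$.
So the event $z(i)=z(j)=z(m)$ has probability $1/4$.

Choose $2c_1-1<\beta'<\beta<\sqrt2$.
Each of the following events has probability tending to one.
\begin{enumerate}[itemsep=3pt]
\item Each label is used at least twice.
\item All values of $D_0$ exceed $\beta h$.
Indeed, a given pair violates this with probability $(1-2\overline\Phi(\beta h/\sqrt2))^{d-4}=\exp(-d^{1-\beta^2/2+o(1)})$.
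\item $|g_i|$ and $|g_j|$ are less than $(\beta-\beta')h/2$.
\item Some $m'$ has $z(m')\ne z(i)$ and $|y_{m'}-2c_1h\,z(i)|<\beta'h$.
Indeed, given $i$ and $z(i)$, the other indices qualify independently, each with probability $d^{-(2c_1-\beta')^2+o(1)}$, and $0<2c_1-\beta'<1$.
\end{enumerate}
Suppose that (1)--(4) hold and $z(i)=z(j)=z(m)$.
Then $D=D_0$ on the pairs $\{i,j\}$, $\{i,m'\}$ and $\{j,m'\}$.
Hence $\{i,j\}$ is the unique minimizer of $D$, and
\begin{equation}\label{eq:bad}
\min(D(i,m'),D(j,m'))=\psi(m')<\psi(m)\le\min(D(i,m),D(j,m)).
\end{equation}

Call a dissimilarity on the ordinary assets \emph{bad} if it has a unique minimizing pair $\{i,j\}$, and there are $m,m'$ with $z(i)=z(j)=z(m)\ne z(m')$ for which the leftmost term of \eqref{eq:bad} is smaller than the rightmost.
When (1) holds, a bad dissimilarity makes PARTITION fail for every $\varepsilon$.
Indeed, no true cluster is a singleton, so in a successful run the first ordinary cluster to be removed is built around $\{i,j\}$.
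It must contain $m$, and then it also contains $m'$.

For large $d$, averaging gives a fixed labeling that satisfies (1) and for which $D$ is bad with probability greater than $0.24$.
The bad dissimilarities form an open set that is invariant under positive scaling.
By the portmanteau theorem, the sample dissimilarity is bad with probability at least $1/5$ for all large $n$.
For large $n$ the law also belongs to $\mathcal P_{1,0}(3,c\,\omega)$.
\qed

%---------------------------------------------------------------
\end{document}
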